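# Sharp grid sizes for the marginal quantization filter of a frequently observed diffusion

Claude

*Autonomous unpublished manuscript*

We study the marginal quantization filter of Pagès and Pham when the signal is the $n$-step Euler scheme on $[0,1]$ of a diffusion in $\mathbb R^d$. The signal is observed at every step, through a likelihood that is Lipschitz for the Hellinger distance uniformly in $n$. We consider the mean error of the filter, in the worst case over such likelihoods, for quadratic optimal grids with $N$ points per step. It tends to zero uniformly over each class of signals with given Lipschitz and moment bounds if and only if $N/n^d\to\infty$. It tends to zero for every such signal that is uniformly elliptic and has marginal densities locally bounded below if and only if $N/n^{5d/8}\to\infty$. We also construct a smooth model, independent of $n$, in which optimal grids of size proportional to $n^{5d/8}$ give almost no mass to an event of posterior probability close to $1/2$, although the sum of all the squared quantization errors tends to zero.

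*Keywords:* Euler scheme; Hellinger distance; lower bound; nonlinear filtering; numerical diffusion; vector quantization

## 1. Introduction

We ask how large the grids of a quantization filter must be when the time step is small. The signal is the Euler scheme
$$X_k=F(X_{k-1},\varepsilon_k):=X_{k-1}+\frac1n b(X_{k-1})+\frac1{\sqrt n}\sigma(X_{k-1})\varepsilon_k,\qquad k=1,\dots,n, \tag{1.1}$$
where the $\varepsilon_k$ are standard Gaussian vectors in $\mathbb R^d$, independent of each other and of $X_0$. Given the signal, the observations form a Markov chain in $\mathbb R^q$ with $Y_0=0$ and transition densities $g_k(X_{k-1},Y_{k-1},X_k,\cdot)$. The basic example is $Y_k=\Phi(X_k)+\eta_k$ with standard Gaussian noise, whose variance does not grow with $n$. The filter is $\Pi_{Y,n}f=\mathbb E[f(X_n)\mid Y_1,\dots,Y_n]$.

In the marginal method of Pagès and Pham (2005), each $X_k$ is projected onto a grid $\Gamma_k$ fitted to its law. The transition probabilities between consecutive projections define a finite Markov chain, and the approximation $\hat\Pi_{y,n}$ is the exact filter of that chain. For optimal grids of size $N$, Section 5.2 of their paper gives an error of order
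$$\frac{K_g^n}{\phi_n(y)}\,\frac{n+1}{N^{1/d}}, \tag{1.2}$$
where $K_g$ bounds the $g_k$ and $\phi_n$ is the density of the observations. Pagès and Sagna (2018) replace the sum of the quantization errors by the square root of the sum of their squares. This sum is small once $N\gg n^{d/2}$, but their constants also depend on $n$ and $y$. In the basic example the first factor in (1.2) is exponentially large for typical observations. These bounds therefore leave open whether any power of $n$ is a sufficient grid size.

Several other works concern related questions. Sellami (2010) improves the order in $N$ by first-order corrections. Gobet *et al.* (2006) quantize the Zakai equation, where the information carried by one step vanishes with the step size. Kalogerias and Petropulu (2016) prove consistency under weak regularity of the kernel. Fernández-Villaverde *et al.* (2006) and Farmer (2021) study how approximation errors accumulate in the likelihood when the dynamics is fixed and the sample grows. We know of no earlier lower bound for the regime (1.1).

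We determine the required size for optimal grids, in the worst case over Hellinger-Lipschitz likelihoods (Theorem 5.1).

- For Lipschitz coefficients and bounded third moments, the mean error is $O(nN^{-1/d})$, with no exponential factor. The condition $N\gg n^d$ is also necessary for uniform convergence over this class.
- If the signal is also uniformly elliptic, with marginal densities locally bounded below, the necessary and sufficient condition becomes $N\gg n^{5d/8}$.

Thus $N\gg n^{d/2}$ is insufficient even for Brownian motion. The lower bound $n^{5d/8}$ applies to all grids whose squared quantization errors have a bounded sum, even if they are designed with knowledge of the likelihood (Theorem 4.1). That likelihood depends on $n$. At the critical size, optimal grids also fail for a model with additive noise that does not depend on $n$ (Theorem 4.2).

The exponent $5/8$ has a simple heuristic explanation. A grid of mesh $h$ adds a variance of order $h^2$ to a step of variance $1/n$, so it alters the volatility by $nh^2$. Noisy observations detect a change of volatility of order $n^{-1/4}$ (Gloter and Jacod 2001). When $nh^2\gg n^{-1/4}$, the data reject the quantized dynamics. The filter then moves its mass to any competing explanation that the grid distorts less.

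The poor behaviour of cell-to-cell approximations at short time lags is familiar for Markov state models (Sarich *et al.* 2010). Our proofs borrow several tools:

- the forward–backward martingale decomposition of Lyons and Zheng (1988);
- the Hellinger-process bound for total variation (Jacod and Shiryaev 2003, Chapter V);
- the fact that a kernel of small Hellinger diameter is strongly contracting (see Ordentlich and Polyanskiy 2022);
- pre-averaged realized variance (Jacod *et al.* 2009), and anti-concentration of Kolmogorov–Rogozin type.

We prove the versions we need. We treat only the marginal method with exact transition weights, and we do not claim that every likelihood leads to failure below the thresholds.

Section 2 contains preliminaries. Sections 3 and 4 give the upper and lower bounds, and Section 5 derives the two thresholds. Appendix A bounds the cells of an optimal grid.

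Throughout, $B_R$ is the closed ball of radius $R$ about the origin, and $\mathcal F$ is the set of functions with $\|f\|_\infty\le1$ and $[f]_{\rm Lip}\le1$. Unless otherwise indicated, $C$ and $c$ are positive constants depending only on $d$ and on the constant $L$ below. The $\eta_k$ are standard Gaussian and independent of everything else.

## 2. Marginal quantization: preliminaries and remarks

### 2.1. The approximate filter

Let $\Gamma_k$ have $N_k$ points, and let $\hat X_k={\rm Proj}_{\Gamma_k}(X_k)$ be a Borel nearest-neighbour projection. Its level sets are called *cells*, and they are convex up to Lebesgue-null sets. Let $\mu_k$ be the law of $X_k$, and put
$$\Delta_k=X_k-\hat X_k,\qquad S=\sum_{k=0}^n\|\Delta_k\|_2^2,\qquad \bar N=\frac1n\sum_{k=1}^nN_k .$$
A grid is *optimal* if it minimizes $\|\Delta_k\|_2$ among grids of its size. Optimal grids satisfy $\hat X_k=\mathbb E[X_k\mid\hat X_k]$ (Graf and Luschgy 2000) and Pierce's bound (see Pagès and Sagna 2018):
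$$\|\Delta_k\|_2\le C_d\|X_k\|_3N_k^{-1/d}. \tag{2.1}$$

Let $\xi=(\xi_0,\dots,\xi_n)$ be the Markov chain for which $(\xi_{k-1},\xi_k)$ has the law of $(\hat X_{k-1},\hat X_k)$ for every $k$. With $\mathcal L_y(x)=\prod_{k=1}^ng_k(x_{k-1},y_{k-1},x_k,y_k)$, the unnormalized filters are
$$\pi_{y,n}f=\mathbb E[f(X_n)\mathcal L_y(X)],\qquad \hat\pi_{y,n}f=\mathbb E[f(\xi_n)\mathcal L_y(\xi)].$$
Their total masses $\phi_n(y)$ and $\hat\phi_n(y)$ are probability densities in $y$. Dividing by them gives $\Pi_{y,n}$ and $\hat\Pi_{y,n}$, with $0/0=0$. Define
$$\mathcal E_n=\sup_{f\in\mathcal F}\mathbb E|\Pi_{Y,n}f-\hat\Pi_{Y,n}f|,\qquad \mathcal U_n=\sup_{f\in\mathcal F}\int|\pi_{y,n}f-\hat\pi_{y,n}f|\,dy .$$
Since $\phi_n|\Pi_{y,n}f-\hat\Pi_{y,n}f|\le|\pi_{y,n}f-\hat\pi_{y,n}f|+|\phi_n-\hat\phi_n|$, we have $\mathcal E_n\le2\,\mathcal U_n$.

Write $H(\nu,\nu')^2=\int(\sqrt{d\nu}-\sqrt{d\nu'})^2$ for the squared Hellinger distance. We use the following assumptions, with $L\ge2$.

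**(B1)** The maps $b$ and $\sigma$ are $L$-Lipschitz, and $|b(0)|$, $|\sigma(0)|$ and $\|X_0\|_3$ are at most $L$.

**(B2)** $H\big(g_k(x,y,x',\cdot),g_k(\bar x,y,\bar x',\cdot)\big)\le L(|x-\bar x|+|x'-\bar x'|)$ for all values of the arguments.

**(B3)** $\sigma\sigma^{\rm T}\ge L^{-2}I_d$.

**(B4)** The $\mu_k$ have densities that are bounded away from zero on each ball, uniformly in $n$ and $0\le k\le n$.

Assumption (B2) holds for $Y_k=\Phi(X_k)+\eta_k$ with $\Phi$ Lipschitz. It also holds for the stochastic volatility model of Pagès and Pham, whose log-volatility is Lipschitz.

### 2.2. Lifting the quantized chain

For each $k$, declare some cells of positive $\mu_k$-mass *active*. Let $\mathcal R_k(x,\cdot)$ be $\mu_k$ conditioned on the cell of $x$ if that cell is active, and $\delta_x$ otherwise. Define a Markov chain $X_0^-,X_0^+,X_1^-,X_1^+,\dots$ by
$$X_0^-=X_0,\qquad X_k^+\sim\mathcal R_k(X_k^-,\cdot),\qquad X_k^-=F(X_{k-1}^+,\varepsilon_k),$$
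and put $\zeta_k=X_k^+-X_k^-$. In the *full lift*, all cells of positive mass are active. In the *$h$-lift*, only those of diameter at most $h$ are active.

**Lemma 2.1.** *(a) The variables $X_k^\pm$ have law $\mu_k$, and $(X_{k-1}^+,X_k^-)$ has the law of $(X_{k-1},X_k)$.*

*(b) In the full lift one may take $\xi_k={\rm Proj}_{\Gamma_k}(X_k^\pm)$. Given $\xi$, the pairs $(X_{k-1}^+,X_k^-)$ are independent, and the conditional law of the $k$th pair depends only on $(\xi_{k-1},\xi_k)$.*

*(c) For any choice of active cells, any interval $I$ and any numbers $|w_k|\le1$,*
$$\mathbb E\max_{l\in I}\Big|\sum_{k\in I,\,k\le l}w_k\zeta_k\Big|^2\le C\sum_{k\in I}\|\Delta_k\|_2^2 .$$
*In the $h$-lift, this maximum has $L^p$ norm at most $C_p\sqrt n\,h$ for every $p\ge2$.*

*Proof.* The kernel $\mathcal R_k$ is reversible for $\mu_k$, which gives (a).

In the full lift, the joint law of the pairs is the product of their marginal laws, multiplied by
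$$\prod_{k=1}^{n-1}\frac{\mathbf 1\{x_k^-\text{ and }x_k^+\text{ lie in the same cell}\}}{\mu_k(\text{that cell})}.$$
This factor depends only on the cells, which gives (b).

For (c), let $c_k$ be the mean of $\mathcal R_k(X_k^-,\cdot)=\mathcal R_k(X_k^+,\cdot)$, and write $\zeta_k=(X_k^+-c_k)-(X_k^--c_k)$. The first terms are martingale differences. By reversibility and the Markov property, the second terms are martingale differences in reversed time. Both have $L^2$ norm at most $\|\Delta_k\|_2$, and in the $h$-lift both are bounded by $h$. The inequalities of Doob and Burkholder conclude the proof. □

### 2.3. Hellinger inequalities

The distance $H$ decreases under Markov kernels, and $H^2$ is jointly convex. For probability measures, $\|\nu-\nu'\|_1\le2H(\nu,\nu')$. For a signed measure $\lambda\ll\gamma$, put $\|\lambda\|_\gamma=\|d\lambda/d\gamma\|_{L^2(\gamma)}$. This norm decreases when $\gamma$ increases, and
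$$H(\nu,\nu')\le\|\nu-\nu'\|_{\nu+\nu'}\le\sqrt2\,H(\nu,\nu'). \tag{2.2}$$

**Lemma 2.2.** *Let $P$ and $P'$ be laws of finite sequences with the same initial law. Let $H_j$ be the Hellinger distance between their conditional laws of the $j$th term given the preceding terms. Then*

*(a) $H(P,P')^2\le\sum_j\sup H_j^2$;*

*(b) $\|P-P'\|_1\le6\big(\sum_j\mathbb E_PH_j^2\big)^{1/2}$.*

*Moreover, for probability measures $\nu,\nu'$ and Markov kernels $K,K'$,*

*(c) $\|(\nu-\nu')(K-K')\|_{(\nu+\nu')(K+K')}\le2H(\nu,\nu')\sup_xH\big(K(x,\cdot),K'(x,\cdot)\big)$.*

*Proof.* Integrating out the terms from last to first gives $1-\frac12H(P,P')^2\ge\prod_j(1-\frac12\sup H_j^2)$. This implies (a).

For (b), work under $P$. Let $Z_j$ be the square root of the likelihood ratio of $P'$ to $P$ up to step $j$, and let $J$ be the last step. Given the past, $Z_j$ has mean $Z_{j-1}(1-H_j^2/2)$ and second moment at most $Z_{j-1}^2$. Hence
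$$\mathbb E[(Z_j-1)^2\mid\text{past}]\le(Z_{j-1}-1)^2+Z_{j-1}H_j^2 .$$
Let $t$ be the first $j$ with $Z_j\ge2$, or $J$ if there is none. Then $\mathbb E(Z_t-1)^2\le2\sum_j\mathbb EH_j^2$, and
$$\|P-P'\|_1=2\mathbb E(1-Z_J^2)_+\le4\mathbb E(1-Z_J)_+\le4\mathbb E|Z_t-1| .$$

For (c), first retain both the input and the output of the kernels. The density of $(\nu-\nu')\otimes(K-K')$ with respect to $(\nu+\nu')\otimes(K+K')$ is the product of the two densities, so (2.2) gives the bound on the product space. Passing to the output is a conditional expectation, which decreases the norm. □

## 3. Upper bounds for the mean error

### 3.1. Lipschitz coefficients

**Theorem 3.1.** *Under* (B1) *and* (B2)*, all grids satisfy $\mathcal U_n\le C\sqrt{nS}$. In particular, optimal grids of size $N$ satisfy $\mathcal E_n\le CnN^{-1/d}$.*

*Proof.* Drive the signal and its full lift by the same $\varepsilon_k$. Then
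$$X_k^+-X_k=\sum_{l=0}^k\zeta_l+\sum_{l=1}^k\Big[\frac{b(X_{l-1}^+)-b(X_{l-1})}n+\frac{\sigma(X_{l-1}^+)-\sigma(X_{l-1})}{\sqrt n}\,\varepsilon_l\Big].$$
Lemma 2.1(c) and Gronwall's lemma give $\mathbb E|X_k^+-X_k|^2\le CS$, and hence $\mathbb E|\xi_k-X_k|^2\le CS$. By Lemma 2.2(a) and (B2),
$$\int|\mathcal L_y(X)-\mathcal L_y(\xi)|\,dy\le C\Big(\sum_{k=0}^n|X_k-\xi_k|^2\Big)^{1/2}.$$
Adding $|f(X_n)-f(\xi_n)|$ and taking expectations proves the first claim. The second follows from (2.1), since $\|X_k\|_3\le C$. □

### 3.2. Elliptic signals

**Theorem 3.2.** *Assume* (B1)–(B3)*, and suppose that for $0\le k\le n$ every cell of $\Gamma_k$ meeting $B_R$ has diameter at most $h$. Then, for every $p\ge2$,*
$$\mathcal U_n\le C\big(n^{1/2}h+n^{5/4}h^2\big)+C_p(1+\mathbb E|X_0|^p)R^{-p}. \tag{3.1}$$

**Remark 3.1.** The grids need not be optimal or stationary. Theorem 4.2 and Lemma A.1 show that $n^{5/4}$ cannot be replaced by $o(n^{5/4})$ in (3.1).

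The proof has two steps. Lemma 3.1 bounds the effect of one resampling by a product of two small factors, one coming from the past and one from the future. Lemma 3.2 sums these effects over blocks of about $\sqrt n$ steps.

We use the $h$-lift. For a law $\gamma$ of a pair $(u,x)$ with $x\in\mathbb R^d$, let $\gamma T_z$ be the law of $(u,x-z)$, and set
$$\Lambda(\gamma)=\sup_{z\ne0}H(\gamma,\gamma T_z)/|z| .$$
The kernel $\mathcal R_k$ acts on $x$ only.

**Lemma 3.1.** *Let $\gamma$ have a density with respect to $\lambda(du)\,dx$ for some $\sigma$-finite $\lambda$, and let its $x$-marginal be $\mu_k$. Then*
$$H(\gamma,\gamma\mathcal R_k)\le Ch\Lambda(\gamma).$$
*Let $Q$ be a Markov kernel whose output includes $u$. If $H(Q(u,x;\cdot),Q(u,\bar x;\cdot))\le\beta$ whenever $x$ and $\bar x$ lie in the same active cell, then*
$$H(\gamma Q,\gamma\mathcal R_kQ)\le C\beta h\Lambda(\gamma).$$

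*Proof.* Identify $\gamma$ with its density. Bounded difference quotients give $\iint|\nabla_x\sqrt\gamma|^2\le d\Lambda(\gamma)^2$. Define $\gamma^\flat$ by replacing $\sqrt\gamma(u,\cdot)$ with its Lebesgue average on each active cell. The $L^2$ Poincaré constant of a convex set of diameter $h$ is at most $h/\pi$ (Bebendorf 2003). Therefore $H(\gamma,\gamma^\flat)\le Ch\Lambda(\gamma)$.

Let $\mathcal R^0$ resample uniformly in each active cell. It leaves $\gamma^\flat$ invariant, so $H(\gamma,\gamma\mathcal R^0)\le2H(\gamma,\gamma^\flat)$. Conditioning on $u$ and the cell gives
$$H(\gamma\mathcal R^0,\gamma\mathcal R_k)=H(\mu_k\mathcal R^0,\mu_k)\le H(\gamma\mathcal R^0,\gamma).$$
The first claim follows.

The measures $\gamma$ and $\gamma\mathcal R_k$ agree off the active cells and give the same law to $(u,\text{cell})$. Let $\nu$ and $\nu'$ be their conditional laws given $u$ and an active cell. Apply Lemma 2.2(c) with $K=Q$ and with $K'$ the constant kernel $\frac12(\nu+\nu')Q$. Convexity gives $H(K(x,\cdot),K')\le\beta$ on the cell, so
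$$H(\nu Q,\nu'Q)\le3\beta H(\nu,\nu').$$
Squaring and integrating over $(u,\text{cell})$ proves the second claim. □

Define the intermediate unnormalized filter
$$\tilde\pi_{y,n}f=\mathbb E\Big[f(X_n^+)\prod_{k=1}^ng_k(X_{k-1}^+,y_{k-1},X_k^-,y_k)\Big].$$

**Lemma 3.2.** *Under* (B1)–(B3)*, for all grids, all $h>0$ and all $|f|\le1$,*
$$\int|\pi_{y,n}f-\tilde\pi_{y,n}f|\,dy\le C\big(n^{1/2}h+n^{5/4}h^2\big).$$
*The constant does not depend on the law of $X_0$.*

*Proof.* Put $\omega=nh^2$. We may assume that $\omega n^{1/4}$ is smaller than a suitable constant $c\le1$, since the bound is trivial otherwise.

*Step 1: shifting a transition.* For deterministic vectors $z_l$, the process $(X_l-z_l,Y_l)$ is Markov. From $(x,y)$ it draws
$$x'\sim\mathcal N\Big(x+z_{l-1}-z_l+\frac{b(x+z_{l-1})}n,\ \frac{\sigma\sigma^{\rm T}(x+z_{l-1})}n\Big),\qquad y'\sim g_l(x+z_{l-1},y,x'+z_l,\cdot).$$
For Gaussian laws,
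$$H\big(\mathcal N(m,\Sigma),\mathcal N(m',\Sigma')\big)\le C|\Sigma^{-1/2}(m-m')|+C\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I_d\| .$$
Together with (B1)–(B3) and $H\le\sqrt2$, this bounds the squared Hellinger distance between the shifted and unshifted transitions, uniformly in $(x,y)$, by
$$C\big(n|z_l-z_{l-1}|^2+|z_{l-1}|^2+|z_l|^2\big). \tag{3.2}$$

*Step 2: regularity within a block.* Divide the $n$ steps into at most $2\sqrt n$ blocks, with lengths between $\lfloor\sqrt n\rfloor$ and $2\lfloor\sqrt n\rfloor$. Fix a block of length $\ell$ and relabel its times $0,\dots,\ell$. Start both the true model and the lifted model, with $X_0^+=X_0$, from the true law of $(X_0,Y_0)$.

Let $O_k=(X_0,Y_0,\dots,Y_k)$. Let $\rho_k$ be the true law of $(O_k,X_k)$, let $\tilde\rho_k$ be the law of $(O_k,X_k^-)$ in the lifted model, and put $\bar\rho_k=\frac12(\rho_k+\tilde\rho_k)$. All three have $x$-marginal $\mu_k$. If $K_k$ is the true transition of $(O,X)$, then
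$$\tilde\rho_1=\rho_1,\qquad\rho_k=\rho_{k-1}K_k,\qquad\tilde\rho_k=\tilde\rho_{k-1}\mathcal R_{k-1}K_k\quad(k\ge2).$$
Apply (3.2) and Lemma 2.2(a) with $z_l=lz/k$. Since $k\le2\sqrt n$,
$$\Lambda(\rho_k)^2\le C(n/k+k)\le Cn/k,\qquad\text{so}\qquad H(\rho_k,\rho_k\mathcal R_k)\le C\sqrt{\omega/k}. \tag{3.3}$$
For $1\le k<j\le\ell$, put $Q_{k,j}=K_{k+1}\cdots K_j$. The choice $z_l=(j-l)z/(j-k)$ gives in the same way
$$H\big(Q_{k,j}(u,x;\cdot),Q_{k,j}(u,x+z;\cdot)\big)\le C\sqrt{\omega/(j-k)}\qquad\text{for }|z|\le h. \tag{3.4}$$

Let $e=\max_{1\le k\le\ell}H(\rho_k,\tilde\rho_k)$. We claim that
$$\Lambda(\bar\rho_k)\le C\sqrt n\,(k^{-1/2}+e). \tag{3.5}$$
For $k=1$ this is (3.3). For $k\ge2$, put $\nu=\rho_{k-1}$, $\nu'=\tilde\rho_{k-1}\mathcal R_{k-1}$, $K=K_k$ and $K'=K_kT_z$. Then
$$2(\bar\rho_k-\bar\rho_kT_z)=2(\rho_k-\rho_kT_z)+(\nu'-\nu)(K-K').$$
Take norms with respect to the measure
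$$(\nu+\nu')(K+K')=2(\bar\rho_k+\bar\rho_kT_z)\ge\rho_k+\rho_kT_z .$$
By (2.2), Lemma 2.2(c) and (3.2),
$$\Lambda(\bar\rho_k)\le C\Lambda(\rho_k)+C\sqrt n\,H(\nu,\nu').$$
Since $H(\nu,\nu')\le e+C\sqrt{\omega/(k-1)}$ and $\omega\le1$, this proves (3.5).

*Step 3: the error of a block.* Fix $j\le\ell$ and put $M_k=\bar\rho_kQ_{k,j}$, with $Q_{j,j}$ the identity. Then $M_1=\rho_j$, $M_j=\bar\rho_j$, and $M_{k+1}=\frac12(\rho_k+\tilde\rho_k\mathcal R_k)Q_{k,j}$. Insert the measure $\bar\rho_k\mathcal R_kQ_{k,j}$ between $M_k$ and $M_{k+1}$. Convexity, Lemma 3.1 and (3.3)–(3.5) give
$$\begin{aligned}H(M_k,M_{k+1})&\le H(\bar\rho_kQ_{k,j},\bar\rho_k\mathcal R_kQ_{k,j})+H(\rho_k\mathcal R_kQ_{k,j},\rho_kQ_{k,j})\\&\le C\omega\,(j-k)^{-1/2}(k^{-1/2}+e).\end{aligned}$$
The sums $\sum_{k=1}^{j-1}(k(j-k))^{-1/2}$ are bounded. Also, (2.2) gives $H(\rho_j,\tilde\rho_j)\le CH(\rho_j,\bar\rho_j)$. Hence
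$$e\le C\omega+C\omega n^{1/4}e .$$
The last term can be absorbed into the left side, so $e\le C\omega$. Including the final resampling, we obtain
$$H(\rho_\ell,\tilde\rho_\ell\mathcal R_\ell)^2\le C(\omega^2+\omega/\sqrt n). \tag{3.6}$$

*Step 4: summing over blocks.* For each block, record its observations and the signal at its end. The left side of (3.6) is the mean, under the true law, of the squared Hellinger distance between the two conditional laws of this record. By Lemma 2.2(b), the total $L^1$ distance is at most $C(\sqrt n\,\omega^2+\omega)^{1/2}$. □

*Proof of Theorem 3.2.* We may assume that $\sqrt n\,h\le1$. In the $h$-lift, $X_k^-$ is the sum of $X_0$, the drift terms, the martingale terms and the $\zeta_l$. The moments of $X_l^+$ are those of the Euler scheme. Burkholder's inequality and Lemma 2.1(c) therefore give
$$\mathbb P\big(\max_k|X_k^-|>R\big)\le C_p(1+\mathbb E|X_0|^p)R^{-p}.$$
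Couple the $h$-lift and the full lift so that they agree until the first visit to an inactive cell. Off the event above they coincide, and $|X_k^\pm-\xi_k|\le h$ for all $k$. For such paths, Lemma 2.2(a) shows that the integrands defining $\tilde\pi_{y,n}f$ and $\hat\pi_{y,n}f$ differ by at most $C\sqrt n\,h$ in $L^1(dy)$. Lemma 3.2 completes the proof. □

## 4. Lower bounds for Brownian signals

### 4.1. Results

In this section $\sigma\in(0,1]$ is a number, constants depend only on $d$ unless otherwise indicated, and
$$X_k=X_{k-1}+\tau\varepsilon_k,\qquad\tau=\sigma/\sqrt n. \tag{4.1}$$
Put $\vartheta(x)=\frac\pi4\big(1+(x^1\wedge1)\vee(-1)\big)$ and $\chi=\sin^2\vartheta$. Then $\chi\in\mathcal F$ and $\chi(x)+\chi(-x)=1$. Also $\chi=0$ for $x^1\le-1$, and $\chi=1$ for $x^1\ge1$.

**Theorem 4.1.** *For $K\ge1$ and $\delta\in(0,1)$ there are $\theta_0$ and $s_0$, depending only on $(d,K,\delta)$, with the following property. Let $X_0\sim\mathcal N(0,s^2I_d)$ with $s\ge1$, and let the grids satisfy*
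$$S\le K\sigma^2,\qquad \sigma^{-3/2}\,n^{5/4}\,s^2\bar N^{-2/d}\ge\theta_0. \tag{4.2}$$

*(a) For the observations $Y_k=X_k+\eta_k$, we have $\int\phi_n\wedge\hat\phi_n\,dy\le\delta$.*

*(b) If $s\ge s_0$, there is a likelihood satisfying* (B2) *with $L=2$, depending on $(n,\sigma,s)$ but not on the grids, such that*
$$\mathbb E\,\Pi_{Y,n}\chi=\tfrac12,\qquad\mathbb E\,\hat\Pi_{Y,n}\chi\le\delta .$$

**Theorem 4.2.** *Let $\delta>0$, $c_0>0$ and $\sigma=1$. There are a finite Gaussian mixture $\mu_0$, a smooth periodic $1$-Lipschitz map $\Phi$, a non-negative $f\in\mathcal F$ and a number $c_1\ge c_0$, none depending on $n$, with the following property. For $Y_k=\Phi(X_k)+\eta_k$, any optimal grids of size $\lceil c_1n^{5d/8}\rceil$ and all large $n$,*
$$\mathbb E\,\big|\Pi_{Y,n}f-\tfrac12\big|\le\delta,\qquad\mathbb E\,\hat\Pi_{Y,n}f\le\delta .$$

**Remark 4.1.** In Theorem 4.2 we have $S=O(n^{-1/4})$. In Theorem 4.1 the sizes enter only through $\bar N$. Thus, as long as $S\le K\sigma^2$, no dispatching of the points among the dates avoids the failure.

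**Remark 4.2.** The likelihoods in both theorems are bounded by $1$ and are $2$-Lipschitz in the signal. They therefore also satisfy assumption (A2) of Pagès and Pham, uniformly in $n$.

**Remark 4.3.** Consider the Kalman–Bucy model of Theorem 4.1(a) with $\sigma=s=1$, and optimal grids of size $N\ge n^{d/2}$. The ratio $\hat\phi_n(Y)/\phi_n(Y)$ tends to $0$ in probability if $N/n^{5d/8}\to0$. By Theorem 3.2 and Lemma A.1, it tends to $1$ if $N/n^{5d/8}\to\infty$.

### 4.2. A test that detects quantization

Both theorems rest on the next lemma. We write $X+\eta$ for $(X_k+\eta_k)_{1\le k\le n}$, and similarly $\xi+\eta$.

**Lemma 4.1.** *For $K\ge1$ and $\alpha>0$ there is $\theta_1=\theta_1(d,K,\alpha)$ with the following property. Let $X_0=\Theta+s\varepsilon_0$, where $s\ge1$, $|\Theta|\le1/\tau$, and $\varepsilon_0$ is standard Gaussian and independent of $\Theta$. Let $D\subset\mathbb R^d$ and $\kappa>0$ satisfy*
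$$\mathbb P(|X_k-x|\le t)\le\kappa t^d\qquad(x\in D,\ 0<t\le1,\ 0\le k\le n).$$
*Put $\underline h=(\kappa\bar N)^{-1/d}$, and assume that*
$$S\le K\sigma^2,\qquad\sigma\sqrt n\ge\theta_1,\qquad\theta:=\sigma^{-3/2}n^{5/4}\underline h^2\ge\theta_1 .$$
*Then there is a set $\mathcal A\subset(\mathbb R^d)^n$, invariant under adding the same vector to all coordinates, such that*
$$\mathbb P(X+\eta\notin\mathcal A)\le\alpha,\qquad\mathbb P(\xi+\eta\in\mathcal A,\ \xi_k\in D\text{ for all }k)\le\alpha .$$

*Proof. Step 1: the statistic.* Put $m=\lceil1/\tau\rceil$ and $J=\lfloor n/(2m)\rfloor$. We take $\theta_1\ge8$, so that $J\asymp n\tau=\sigma\sqrt n$. For $0\le j<J$, let $I_j=\{2mj+1,\dots,2mj+2m\}$ and
$$A_j(z)=\frac1m\sum_{i=1}^m(z_{2mj+m+i}-z_{2mj+i})=\sum_{k\in I_j}w_k(z_k-z_{k-1}).$$
Here $w_{2mj+i}=\min(i-1,\,2m+1-i)/m\in[0,1]$. At least $m$ of the weights in each block are $1/2$ or more.

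The vectors $G_j=A_j(X+\eta)$ are independent $\mathcal N(0,vI_d)$, with $v\le6\tau$. For a large number $M$ to be chosen, set
$$T(z)=\sum_j|A_j(z)|^2-Jdv,\qquad\mathcal A=\{T\le M\tau\sqrt J\}.$$
Chebyshev's inequality gives
$$\mathbb P\big(|T(X+\eta)|>M\tau\sqrt J\big)\le C/M^2. \tag{4.3}$$
Drive the full lift by the same $\varepsilon_k$ as the signal, and put $U_j=A_j(\xi-X)$. Then
$$T(\xi+\eta)=T(X+\eta)+2\sum_jG_j\cdot U_j+\sum_j|U_j|^2. \tag{4.4}$$

*Step 2: the cross term is small.* Put
$$S_j=\sum_{k\in I_j}\|\Delta_k\|_2^2,\qquad V_j=\sum_{k\in I_j}w_k\zeta_k .$$
Then $U_j=V_j-A_j(X^+-\xi)$ and $\mathbb E|A_j(X^+-\xi)|^2\le2\tau S_j$. By Cauchy–Schwarz, the second part of $U_j$ contributes at most $C\tau\sqrt{JS}$ to $\mathbb E|\sum_jG_j\cdot U_j|$.

For $l\in I_j$, split $V_j=V_{<l}+V_{\ge l}$ according to whether $k<l$ or $k\ge l$. Each part has second moment at most $CS_j$, by Lemma 2.1(c). We have
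$$\sum_jG_j\cdot V_j=\sum_jA_j(\eta)\cdot V_j+\sum_lw_l\tau\varepsilon_l\cdot V_{<l}+\sum_lw_l\tau\varepsilon_l\cdot V_{\ge l}.$$
The first two sums have orthogonal terms, and each has second moment at most $C\tau S$.

For the third sum we reverse time. In the true model, Gaussian regression gives
$$\tau\varepsilon_l=\lambda_l(X_l-\Theta)+\tau\varepsilon_l',\qquad\lambda_l=\frac{\tau^2}{s^2+l\tau^2},$$
where $\varepsilon'_l$ is centred, has covariance at most $I_d$ and is independent of $(\Theta,X_l)$. Put $\beta_l(X_l)=\mathbb E[\tau\varepsilon_l\mid X_l]$. Since $s\ge1$ and $|\Theta|\le1/\tau$,
$$\|\beta_l(X_l)\|_2\le\sqrt d\,\tau^2,\qquad\mathbb E\big[|\tau\varepsilon_l-\beta_l(X_l)|^2\mid X_l\big]\le(d+1)\tau^2 .$$
By Lemma 2.1(a) and the Markov property, the same statements hold in the lift, with $X_l^-$ in place of $X_l$ and with conditioning on $(X_l^-,X_l^+,X_{l+1}^-,\dots)$. The vector $V_{\ge l}$ is a function of these variables.

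The terms $w_l(\tau\varepsilon_l-\beta_l(X_l^-))\cdot V_{\ge l}$ are therefore reversed martingale differences, and their sum has second moment at most $C\tau S$. The remaining terms $w_l\beta_l(X_l^-)\cdot V_{\ge l}$ have total $L^1$ norm at most $Cm\tau^2\sum_j\sqrt{S_j}\le C\tau\sqrt{JS}$.

Finally, $S\le K$ and $S\le Kn\tau^2\le CKJ\tau$. Hence
$$\mathbb E\Big|\sum_jG_j\cdot U_j\Big|\le C\sqrt K\,\tau\sqrt J. \tag{4.5}$$

*Step 3: the cells do not determine the increments.* Put $r=\underline h/M^3$. Call an index $k$ *bad* if $\xi_k\in D$ and some closed ball of radius $r$ carries more than half of the conditional law of $\tau\varepsilon_k=X_k^--X_{k-1}^+$ given $\xi$. By Lemma 2.1(b), the centre of such a ball can be chosen as a function $a_k(\xi_{k-1},\xi_k)$. Set $a_k=0$ on all other pairs. By Lemma 2.1(a),
$$\mathbb P(k\text{ is bad})\le2\,\mathbb P\big(\hat X_k\in D,\ |\tau\varepsilon_k-a_k(\hat X_{k-1},\hat X_k)|\le r\big).$$

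Take $\theta_1\ge M$, so that $M\tau\le1$. We have
$$\mathbb P(|\hat X_k-X_{k-1}|>M\tau)\le C(1+\|\Delta_k\|_2^2/\tau^2)/M^2 .$$
For each fixed $x\in\Gamma_k\cap D$, the independence of $\varepsilon_k$ and $X_{k-1}$ gives
$$\mathbb P\big(|x-X_{k-1}|\le M\tau,\ |\tau\varepsilon_k-a_k(\hat X_{k-1},x)|\le r\big)\le\kappa(M\tau)^d(r/\tau)^d .$$
Summing over $x$ and $k$, the expected number of bad indices is at most
$$Cn\big(K/M^2+(Mr/\underline h)^d\big)\le CnK/M^2 .$$
Call a block *good* if it contains at most $m/2$ bad indices. Markov's inequality gives
$$\mathbb P(\text{fewer than }J/2\text{ blocks are good})\le CK/M^2. \tag{4.6}$$

*Step 4: the square term is large.* Condition on a path $\xi$ that stays in $D$ and has at least $J/2$ good blocks. The $\varepsilon_k$ are then independent, and so are the vectors
$$U_j=A_j(\xi)-\sum_{k\in I_j}w_k\tau\varepsilon_k .$$
Let $(\varepsilon_k^*)$ be a conditionally independent copy of $(\varepsilon_k)$, and define $U_j^*$ accordingly.

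A good block contains at least $m/2$ indices that are not bad and have $w_k\ge1/2$. For each of them, $\tau|\varepsilon_k-\varepsilon_k^*|>r$ with probability at least $1/2$. With probability at least $1/3$ this holds for a quarter of them or more, and then
$$\Sigma_j:=\sum_{k\in I_j}w_k^2\tau^2|\varepsilon_k-\varepsilon_k^*|^2\ge mr^2/32 .$$
The differences $\varepsilon_k-\varepsilon_k^*$ are independent and symmetric, so we may multiply them by independent signs. Over the signs, $|U_j-U_j^*|^2$ has mean $\Sigma_j$ and second moment at most $3\Sigma_j^2$. By the Paley–Zygmund inequality it is at least $\Sigma_j/2$ with probability at least $1/12$. Thus $|U_j-U_j^*|\ge r\sqrt m/8$ with probability at least $1/36$, and
$$\mathbb P\big(|U_j|\ge r\sqrt m/16\mid\xi\big)\ge1/72 .$$
By independence of the blocks and Chebyshev's inequality, with conditional probability at least $1-C/J$,
$$\sum_j|U_j|^2\ge cnr^2\ge cM^{-6}\theta\,\tau\sqrt J. \tag{4.7}$$
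The last inequality uses $\tau\sqrt J\asymp\sigma^{3/2}n^{-1/4}$.

*Step 5: conclusion.* Suppose that $\xi$ stays in $D$. By (4.3)–(4.7), outside an event of probability $C(K/M^2+\sqrt K/M+1/J)$,
$$T(\xi+\eta)\ge(cM^{-6}\theta-2M)\,\tau\sqrt J .$$
Choose $M$ large, and then $\theta_1$ large enough that $cM^{-6}\theta_1>3M$ and the exceptional probabilities are at most $\alpha$. □

### 4.3. From the test to the filter

For every choice of active cells, Lemma 2.1(c) gives
$$\mathbb E\max_k\big(|X_k-X_0|^2+|X_k^\pm-X_0|^2\big)\le C(1+S). \tag{4.8}$$
In the full lift the same bound holds for $\xi_k-X_0$, because $\mathbb E\sum_k|X_k^+-\xi_k|^2=S$.

*Proof of Theorem 4.1.* Apply Lemma 4.1 with $\Theta=0$, $D=\mathbb R^d$, $\kappa=s^{-d}$ and $\alpha=\delta/34$. Only the condition on $\sigma\sqrt n$ needs checking. We have $\mathbb P(|\Delta_k|\le t)\le N_k(t/s)^d$ for all $t$, so $\|\Delta_k\|_2^2\ge cs^2N_k^{-2/d}$. Jensen's inequality gives $K\sigma^2\ge S\ge cn\underline h^2$, and hence $\theta\le CK(\sigma\sqrt n)^{1/2}$. The condition therefore holds for large $\theta_0$. Then
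$$\int\phi_n\wedge\hat\phi_n\le\mathbb P(X+\eta\notin\mathcal A)+\mathbb P(\xi+\eta\in\mathcal A)\le2\alpha,$$
which proves (a).

For (b) we use two descriptions of the same observation law. One involves the signal and the other does not. Put $Z_k=X_k+\eta_k$. The conditional covariance of $X_k$ given $Z_1,\dots,Z_k$ is $v_kI_d$, where $v_0=s^2$ and $v_k^{-1}=1+(v_{k-1}+\tau^2)^{-1}$. The conditional mean is $v_kZ'_k$, where
$$Z_0'=0,\qquad Z_k'=p_kZ_{k-1}'+Z_k,\qquad p_k=\frac{v_{k-1}}{v_{k-1}+\tau^2}.$$
Hence $Z'$ is itself a Markov chain. Its transition density $\psi_k(y,\cdot)$ is that of
$$\mathcal N\big((p_k+v_{k-1})y,\ (1+v_{k-1}+\tau^2)I_d\big).$$
Let $\varphi$ be the standard Gaussian density. The density of $Z'$ and its quantized version are
$$\psi(y)=\prod_k\psi_k(y_{k-1},y_k)=\mathbb E\prod_k\varphi(y_k-p_ky_{k-1}-X_k),\qquad\hat\psi(y)=\mathbb E\prod_k\varphi(y_k-p_ky_{k-1}-\xi_k).$$
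The map $Z\mapsto Z'$ is a linear bijection, so (a) gives $\int\psi\wedge\hat\psi\le2\alpha$.

Now define
$$g_k(x,y,x',y')=\chi(x')\,\varphi(y'-p_ky-x')+(1-\chi(x'))\,\psi_k(y,y').$$
Its square root is the length of the vector $(\sin\vartheta\sqrt\varphi,\ \cos\vartheta\sqrt{\psi_k})$. The Hellinger distance in (B2) is therefore at most
$$|\vartheta(x')-\vartheta(\bar x')|+\tfrac12|x'-\bar x'|\le2|x'-\bar x'| .$$

Let $\Omega_\pm$ be the set of paths with $\pm x_k^1\ge1$ for all $k$. By (4.8), if $s\ge s_0(d,K,\delta)$, each of $X$ and $\xi$ lies in each of $\Omega_\pm$ with probability at least $\frac12-\alpha$. On $\Omega_-$ the likelihood equals $\psi(y)$, whatever the path. On $\Omega_+$ it is the product of the Gaussian factors $\varphi$. Consequently
$$\phi_n\le2\psi+\varrho,\qquad\hat\phi_n\ge\psi/4,\qquad\hat\pi_{y,n}\chi\le\hat\psi+\hat\varrho,$$
where $\varrho,\hat\varrho\ge0$ have integrals at most $2\alpha$. It follows that
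$$\mathbb E\,\hat\Pi_{Y,n}\chi\le\int(2\psi+\varrho)\Big(1\wedge\frac{4(\hat\psi+\hat\varrho)}\psi\Big)\le\int\big(\varrho+8\,\psi\wedge\hat\psi+8\hat\varrho\big)\le34\alpha=\delta .$$
Finally, $\mathbb E\,\Pi_{Y,n}\chi=\mathbb E\chi(X_n)=\frac12$ by symmetry. □

*Proof of Theorem 4.2.* We put half of the initial mass near one site and spread the other half over many sites. The observations cannot distinguish the sites, but an optimal grid resolves the first one much better.

*The model.* Fix a small $\alpha>0$, and let $X_0=\Theta+\varepsilon_0$. By (4.8) there is $R=R(d,\alpha)\ge1$ with the following property. Whenever $S\le1$, each of $X$, $\xi$ and any given lift stays within distance $R$ of $\Theta$ with probability at least $1-\alpha$.

For a large integer $a$, let $\Theta=0$ with probability $1/2$, and otherwise let $\Theta$ be uniform on $8R\{a+1,\dots,2a\}^d$. Let $\Phi$ apply to each coordinate a smooth, $8R$-periodic, $1$-Lipschitz function equal to the identity on $[-R,R]$. Put
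$$f=1\wedge{\rm dist}(\cdot,B_R),\qquad c_1=a^{5d/6},\qquad N=\lceil c_1n^{5d/8}\rceil .$$
For fixed $a$, (2.1) gives $S\to0$.

By periodicity, $Y$ is independent of $\Theta$. Also $f(X_n)=\mathbf 1_{\Theta\ne0}$ with probability at least $1-\alpha$. Therefore
$$\mathbb E\big|\Pi_{Y,n}f-\tfrac12\big|=\int\big|\pi_{y,n}(1-f)-\tfrac12\phi_n(y)\big|\,dy\le\alpha. \tag{4.9}$$

*The central site.* We have $\|X_k\|_3\le C_Ra$, and the densities on $B_{R+2}$ are at least $c_R$. By Lemma A.1, for large $n$ the cells meeting $B_R$ have diameter at most $h=C_Ra^{2/(d+2)}N^{-1/d}$. Thus
$$\sqrt n\,h\to0,\qquad n^{5/4}h^2\le C_Ra^{-1/3}.$$
Couple the $h$-lift and the full lift as in the proof of Theorem 3.2, and suppose that both lifts and $\xi$ stay within $R$ of $\Theta$. If $\Theta=0$, the lifts coincide and lie within $h$ of $\xi$. If $\Theta\ne0$, then $1-f$ vanishes at all their endpoints. Hence
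$$\int|\tilde\pi_{y,n}(1-f)-\hat\pi_{y,n}(1-f)|\,dy\le C\alpha+C\sqrt n\,h .$$
The constant in Lemma 3.2 does not depend on $a$. With (4.9), for $a$ large and then $n$ large, we obtain
$$\int|\phi_n(y)-2\hat\pi_{y,n}(1-f)|\,dy\le C\alpha. \tag{4.10}$$

*The other sites.* Let $D$ be the union of the closed balls of radius $R$ around the non-zero sites. Within distance $1$ of $D$, the densities of the $X_k$ are at most $Ca^{-d}$. We may therefore take $\kappa=Ca^{-d}$ in Lemma 4.1, which gives $\theta\ge ca^{1/3}$. For $a$ large and then $n$ large, the lemma applies with $K=1$. Within distance $R$ of a site, $\Phi$ is a translation, so the invariance of $\mathcal A$ yields
$$\int_{\mathcal A^c}\phi_n\,dy\le2\alpha,\qquad\int_{\mathcal A}\hat\pi_{y,n}f\,dy=\mathbb E\big[f(\xi_n);\ \Phi(\xi)+\eta\in\mathcal A\big]\le2\alpha. \tag{4.11}$$

Since $\hat\pi_{y,n}(1-f)\le\hat\phi_n$, we have
$$\phi_n\,\hat\Pi_{y,n}f\le|\phi_n-2\hat\pi_{y,n}(1-f)|+2\hat\pi_{y,n}f .$$
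Use this bound on $\mathcal A$, and use $\hat\Pi_{y,n}f\le1$ on $\mathcal A^c$. By (4.10) and (4.11), $\mathbb E\,\hat\Pi_{Y,n}f\le C\alpha$. Choosing $\alpha$ small completes the proof. □

## 5. Convergence of the optimally quantized filters

Call a triple $(b,\sigma,\mu_0)$ a *signal*. For each signal and each $(n,N)$, fix any optimal grids of size $N$. Let $\mathcal E^*(n,N)$ be the supremum of $\mathcal E_n$ over all likelihoods satisfying (B2) with $L=2$.

**Theorem 5.1.** *Let $N=N(n)$ be any sequence of positive integers.*

*(a) The condition $N/n^d\to\infty$ is necessary and sufficient for the following: for every $L$, $\mathcal E^*(n,N)\to0$ uniformly over the signals satisfying* (B1)*.*

*(b) The condition $N/n^{5d/8}\to\infty$ is necessary and sufficient for $\mathcal E^*(n,N)\to0$ to hold for every signal satisfying* (B1)*,* (B3) *and* (B4) *for some $L$.*

*Proof.* Sufficiency in (a) is Theorem 3.1. For sufficiency in (b), fix $R$. By (B4) and Lemma A.1, Theorem 3.2 applies for large $n$ with $h=O(N^{-1/d})$. Hence $\limsup_n\mathcal E^*(n,N)\le CR^{-2}$, and we let $R\to\infty$.

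For necessity, fix $\delta\in(0,\frac12)$. Take the signal (4.1) with $X_0\sim\mathcal N(0,s^2I_d)$ and $s\ge1$, and put $\underline h=sN^{-1/d}$. By (2.1), $S\le C_dn\underline h^2$. We show that $\mathcal E^*\ge\frac12-\delta$ along a subsequence.

*Coarse grids.* Let $\sigma=1$. For a large number $M$, suppose that $n\ge M^2$ and $\sqrt n\,\underline h\ge M^2$. Put $r=M/\sqrt n$, and consider the scalar observations
$$Y_k=\chi(X_k)\big(r\wedge{\rm dist}(X_k,\Gamma_k)\big)+\eta_k .$$
They satisfy (B2) with $L=2$. The likelihood is the same at all grid points, so $\hat\Pi_{Y,n}\chi$ is a constant.

On the other hand, $\mathbb P({\rm dist}(X_k,\Gamma_k)<r)\le(r/\underline h)^d\le1/M$. With probability at least $1-2/M$, the distance is thus at least $r$ at half of the dates or more. Also $\mathbb P(|n^{-1}\sum_k\eta_k|\ge r/4)\le16/M^2$.

Off these exceptional events, and if $X\in\Omega_+\cup\Omega_-$, the indicator of $\{n^{-1}\sum_kY_k>r/4\}$ equals $\chi(X_n)$. So $\mathbb E|\Pi_{Y,n}\chi-\chi(X_n)|$ is arbitrarily small when $M$ and $s$ are large. The variable $\chi(X_n)$ takes each of the values $0$ and $1$ with probability close to $1/2$, so its $L^1$ distance from any constant is at least nearly $1/2$. Hence there are $M$ and $s_1$, depending only on $(d,\delta)$, such that
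$$\sigma=1,\quad s\ge s_1,\quad n\ge M^2,\quad\sqrt n\,\underline h\ge M^2\quad\Longrightarrow\quad\mathcal E^*\ge\tfrac12-\delta. \tag{5.1}$$
Now take $s_0$ and $\theta_0$ from Theorem 4.1 with $K=1\vee C_dM^4$.

*Necessity in (b).* Suppose that $N\le Bn^{5d/8}$ along a subsequence. Take $\sigma=1$, and fix $s\ge s_0\vee s_1$ with $s^2B^{-2/d}\ge\theta_0$. This signal satisfies (B1), (B3) and (B4). For each large $n$ in the subsequence, either (5.1) applies, or $S\le K$ and Theorem 4.1(b) applies.

*Necessity in (a).* Suppose that $N\le Bn^d$ along a subsequence. Fix $s\ge s_0\vee s_1$ with $sB^{-1/d}\ge\theta_0^2$. For large $n$ in the subsequence there are three cases.

- If $\sqrt n\,\underline h\ge M^2$, use (5.1).
- If $1\le\sqrt n\,\underline h<M^2$, take $\sigma=1$. Then $S\le K$ and $n^{5/4}\underline h^2\ge n^{1/4}$, so (4.2) holds.
- If $\sqrt n\,\underline h<1$, take $\sigma=\sqrt n\,\underline h$. Then $S\le K\sigma^2$ and $\sigma^{-3/2}n^{5/4}\underline h^2=(n\underline h)^{1/2}\ge\theta_0$, so (4.2) holds again.

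In each case $\mathcal E^*\ge\frac12-\delta$. All these signals satisfy (B1) with a single constant $L$. □

## Appendix A: The cells of an optimal grid

Local estimates of the following kind are due to Graf *et al.* (2012). We include a proof because we need the dependence on the law.

**Lemma A.1.** *Let $X\in L^3$ have a density that is at least $p_0>0$ on $B_{R+2}$, and let $\Gamma$ be an optimal grid of size $N\ge2$. For a suitable $C_d$, put*
$$h=C_d\big(\|X\|_3^2/p_0\big)^{1/(d+2)}N^{-1/d}.$$
*If $h\le1$, then every cell meeting $B_R$ has diameter at most $h$.*

*Proof.* For $a\in\Gamma$, let $m_a$ be the mass of its cell and $s_a$ its distance to the rest of the grid. Since $a$ is the centroid of its cell, deleting $a$ increases the squared quantization error by at most $m_as_a^2$. We first show that
$$\lambda:=\min_am_as_a^2\le C\|X\|_3^2N^{-1-2/d}. \tag{A.1}$$

For this purpose we may rescale so that $\|X\|_3=1$. Set aside one grid point of least norm. All the others satisfy $s_a\le2|a|$. Divide them into the group $\{|a|\le1\}$, numbered $0$, and the groups $\{2^{j-1}<|a|\le2^j\}$ for $j\ge1$. Let $n_j$ be the size of group $j$.

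Since $\|\hat X\|_3\le1$, group $j$ has total mass at most $8\cdot2^{-3j}$. The open balls of radius $s_a/2$ around its points are disjoint and lie in $B_{2^{j+1}}$, so $\sum s_a^d\le C2^{jd}$ over the group. Hölder's inequality gives
$$n_j\lambda^{d/(d+2)}\le\Big(\sum m_a\Big)^{d/(d+2)}\Big(\sum s_a^d\Big)^{2/(d+2)}\le C2^{-jd/(d+2)}.$$
Summing over $j$ proves (A.1).

Return to the original scale. Let $x\in B_{R+1}$ and $r=1\wedge{\rm dist}(x,\Gamma)$. Delete a point attaining the minimum in (A.1), and then insert $x$. The insertion lowers the squared distance to the grid by at least $r^2/2$ on the ball of radius $r/4$ around $x$. Optimality gives $cp_0r^{d+2}\le\lambda$. For a suitable $C_d$ it follows that ${\rm dist}(\cdot,\Gamma)\le h/4$ on $B_{R+1}$.

If the cell of $a$ meets $B_R$, then $a\in B_{R+1/4}$. The part of this cell inside $B_{R+1}$ lies within distance $h/4$ of $a$, and hence in $B_{R+1/2}$. The closure of the cell is convex, so the whole cell lies within distance $h/4$ of $a$. □
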